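\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Zsp}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\diag}{diag}

\title{The complexity of Bayesian selection of permutation symmetries on a homogeneous graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian selection of the symmetry group of a graphical Gaussian model whose graph is known, with the Diaconis--Ylvisaker prior on the precision matrix and the uniform prior on distinct models. We introduce a graph invariant $w$, the symmetry width. For a decomposable graph with known automorphism group, the posterior distribution can be normalized, maximized and sampled, to any prescribed accuracy, in time $2^{O(w^2)}$ times a polynomial. Conversely, on every homogeneous graph without isolated vertices, for a fixed shape parameter and a fixed scalar scale matrix, selection from worst-case data encodes all satisfiability problems of length $w^{\Omega(1)}$. Assuming a $2^{m^{\Omega(1)}}$ circuit lower bound for satisfiability, a class of such graphs therefore admits quasi-polynomial selection if and only if its symmetry width is polylogarithmic. Selection is NP-hard for complete graphs, stars and windmills, and for complete graphs it remains so within cyclic groups. A toy example illustrates both sides.
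\end{abstract}

\noindent\textbf{Keywords:} Colored graphical models; Permutation symmetry; Homogeneous graphs; Bayesian model selection; Computational complexity

\section{Introduction}
Let $\G=(\mathcal V,\mathcal E)$ be a simple graph on $\mathcal V=\{1,\dots,p\}$ and let $\Gamma$ be a subgroup of $\Aut(\G)$. The RCOP model of H{\o}jsgaard and Lauritzen \cite{HL08} consists of the laws $\mathrm N(0,K^{-1})$ whose precision matrix $K$ is $\Gamma$-invariant and vanishes at the non-edges of $\G$. When $\Gamma$ is unknown, one may put the Diaconis--Ylvisaker prior on $K$ and look for the most probable model a posteriori. This requires evaluating the marginal likelihood of a model, and searching among the models.

The first task is well understood. Exact formulas were obtained for complete graphs in \cite{GIKM22}, for homogeneous graphs by Graczyk, Ishi and Ko{\l}odziejek \cite{GIK22}, and for a class containing all decomposable RCOP models in \cite{CGIK26}. For the second task, \cite{GIK22} lists all seven models on the butterfly graph of the examination marks data. In higher dimension one uses a lattice search \cite{Ge11} or a Metropolis--Hastings chain over cyclic groups \cite{GIKM22,gips}, without a bound on the running time. The number of models is typically exponential in $p$, so it is natural to ask for which graphs the selection of \cite{GIK22} can be carried out.

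We answer this question for homogeneous graphs without isolated vertices, in the worst case over the data and up to the exponents involved. What matters is the size of the group that $\Aut(\G)$ induces on the union of the images of a single clique. If all these groups are small, a junction tree algorithm whose states are subgroups computes the posterior distribution. If one of them is large, then the selection problem is hard on that very graph, whatever the rest of the graph looks like.

The statement is modeled on the role of treewidth in probabilistic inference \cite{LS88,CSH08}. Hardness of score-based structure learning goes back to Chickering \cite{Ch96}, but there the graph is the unknown. Detecting an exact symmetry of a distribution is known to be at least as hard as the graph automorphism problem \cite{Ha22}, which is not believed to be NP-hard. Our hardness comes from the trade-off between approximate symmetry and dimension, and two of our reductions pass through relatives of cluster editing \cite{SST04} and planar $k$-means \cite{MNV12}. We make no claim about the running time on typical data.

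\section{Main results}
Let $\Zsp_\G^\Gamma$ be the space of $\Gamma$-invariant matrices in $\Sym(p,\real)$ with zeros at the non-edges of $\G$. We write $\Zsp_\G$ when $\Gamma$ is trivial. A \emph{model} is one of these spaces. Equivalently, it is the coloring of the vertices and edges by $\Gamma$-orbits, so different groups may give the same model. For a subspace $\Zsp\ni I_p$, for $\delta>2$ and $D\in\Sym^+(p,\real)$, put
\[
I_\Zsp(\delta,D):=\int_{\Zsp\cap\Sym^+(p,\real)}e^{-\tr KD/2}(\det K)^{(\delta-2)/2}\,dK,
\]
where $dK$, like all matrix norms and distances below, refers to the trace inner product. For observations $Z_1,\dots,Z_n$ with scatter matrix $U=\sum_iZ_iZ_i^\top$, the marginal likelihood of $\Zsp$ is proportional to
\[
M(\Zsp):=I_\Zsp(\delta+n,D+U)/I_\Zsp(\delta,D).
\]
Unless stated otherwise the prior is uniform on distinct models, as in the numerical example of \cite{GIK22}. The posterior is then proportional to $M$. All numerical inputs are rational.

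Write $A=\Aut(\G)$. For a clique $Q$, let $AQ$ be the union of the $A$-orbits meeting $Q$, and let $A|_{AQ}$ be the permutation group induced on this set. The \emph{symmetry width} of $\G$ is
\[
w=w(\G):=\max_Q\ \log_2\bigl|\,A|_{AQ}\,\bigr|.
\]

\begin{Theorem}\label{thm:alg}
Let $\G$ be a decomposable graph, given with generators of $\Aut(\G)$. In time $2^{O(w^2)}$ times a polynomial in the input length and $\log(1/\varepsilon)$, one can
\begin{itemize}
\item[\rm(i)] compute the sum of $M$ over all models, and the posterior probability of a given model $\Zsp_\G^\Gamma$, with relative error at most $\varepsilon$;
\item[\rm(ii)] find a model with $M(\Zsp)\ge(1-\varepsilon)\max M$;
\item[\rm(iii)] sample from a law within total variation distance $\varepsilon$ of the posterior.
\end{itemize}
\end{Theorem}

Recall that $\G$ is homogeneous if it is decomposable and has no induced path on four vertices. In this case generators of $\Aut(\G)$ are found in polynomial time from the Hasse forest described in Section~\ref{sec:hard}.

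In the remaining statements, $\delta>2$ and $d>0$ are arbitrary fixed rationals and $D=dI_p$.

\begin{Theorem}\label{thm:hard}
There are constants $c,C>0$ with the following property. Let $\G$ be any homogeneous graph without isolated vertices, let $\Phi$ be a 3-CNF formula of length at most $c\,w(\G)^c$, and let $n\ge p^C$. In time polynomial in $p$ and $\log n$ one can construct a scatter matrix $U$ of $n$ rational observations, and a polynomial-time test on models, such that:
\begin{itemize}
\item[\rm(i)] if $\Phi$ is unsatisfiable, no model passes the test;
\item[\rm(ii)] if $\Phi$ is satisfiable, every model with $M(\Zsp)\ge n^{-c}\max M$ passes it.
\end{itemize}
The observations themselves can be listed in time polynomial in $n$.
\end{Theorem}

By the \emph{selection problem} we mean the following: given $\G$ and the list of observations, find a model whose posterior probability is at least half of the largest one. Theorems~\ref{thm:alg} and~\ref{thm:hard} give a dichotomy for it.

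\begin{Corollary}\label{cor:dich}
Assume that, for some $\kappa>0$ and all large $m$, deciding satisfiability of 3-CNF formulas of length at most $m$ requires Boolean circuits of size $2^{m^\kappa}$. Let $\mathcal C$ be any class of homogeneous graphs without isolated vertices. Then the selection problem on $\mathcal C$ is solvable in quasi-polynomial time if and only if $w(\G)=O((\log p)^a)$ on $\mathcal C$ for some $a$.
\end{Corollary}

\begin{Corollary}\label{cor:np}
Let $\G_k$ be homogeneous graphs without isolated vertices, constructible in time polynomial in $k$, with $w(\G_k)\ge k$.
\begin{itemize}
\item[\rm(i)] The selection problem on $\{\G_k\}$ is NP-hard.
\item[\rm(ii)] Take any prior giving mass at least $2^{-p^a}$ to each model, with $a$ fixed, and let the data be given as $(n,U)$ with $n$ in binary. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the posterior on $\{\G_k\}$ within total variation distance $1/2$ for all data.
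\end{itemize}
\end{Corollary}

Corollary~\ref{cor:np} applies to complete graphs, stars, windmills (Section~\ref{sec:toy}) and comparability graphs of complete binary trees. Part (ii) covers the uniform prior on subgroups. Finally, the restriction to cyclic groups made in \cite{GIKM22,gips} does not remove the difficulty.

\begin{Theorem}\label{thm:cyc}
On complete graphs, the selection problem remains NP-hard if the prior is uniform on the models given by cyclic groups.
\end{Theorem}

\section{Computation of the posterior distribution}\label{sec:alg}
In this section $\G$ is decomposable. Every non-empty $A$-invariant induced subgraph has a simplicial vertex, and hence an $A$-orbit of simplicial vertices. As in \cite{CGIK26}, we may thus number the $A$-orbits $O_1,\dots,O_\ell$ so that the vertices of $O_t$ are simplicial in the graph $\G^t$ induced on $O_t\cup\dots\cup O_\ell$.

The closed neighborhood in $\G^t$ of a vertex of $O_t$ is a clique $T\cup S$, with $T\subset O_t$ and $S\cap O_t=\emptyset$. Adjacent simplicial vertices have the same closed neighborhood, so the sets $T$ partition $O_t$ and $T$ determines $S$. Put
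\[
R_t:=AS,\qquad B_t:=O_t\cup R_t,\qquad A_t:=A|_{B_t},
\]
so that $|A_t|\le2^w$. If $S\ne\emptyset$, let $t^+$ be the least index of an orbit meeting $S$. Since $S$ is a clique, $R_t\subset B_{t^+}$. Declaring $t^+$ the parent of $t$ defines a forest on $\{1,\dots,\ell\}$.

\begin{Lemma}\label{lem:local}
One has $M(\Zsp_\G^\Gamma)=\prod_tM_t(\Gamma|_{B_t})$, where each factor is positive and can be evaluated with relative error $\varepsilon$ in time $2^{O(w)}$ times a polynomial.
\end{Lemma}

\begin{proof}
This is a local form of the integral formulas of \cite{GIKM22,GIK22,CGIK26}. Put $\alpha=(\delta-2)/2$. We may replace $D$ by its $\Gamma$-average $\bar D$. Split $K$ into blocks according to $O_1$ and its complement. The matrix $K_{21}K_{11}^{-1}K_{12}$ is $\Gamma$-invariant and is a sum of matrices supported on the cliques $S$, so it lies in $\Zsp_{\G^2}^\Gamma$. Replacing $K_{22}$ by the Schur complement is thus a translation. It splits the integral into the normalizing constant for $\G^2$ and an integral over $(K_{11},K_{12})$.

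The latter is a product over the $\Gamma$-orbits of the sets $T$. If $T$ has stabilizer $H$, of index $m$, its factor is a constant multiple of
\begin{equation}\label{eq:J}
\int(\det x)^{m\alpha}\exp\Bigl\{-\frac m2\tr\bigl(x\bar D_{TT}+2y\bar D_{ST}+x^{-1}y\bar D_{SS}y^\top\bigr)\Bigr\}\,dx\,dy,
\end{equation}
where $x=K_{TT}\succ0$ and $y=K_{TS}$ run over $H$-invariant matrices.

Let $\rho$ be a real irreducible representation of $H$ of dimension $k_\rho$. Let $d_\rho\in\{1,2,4\}$ be the dimension of its endomorphism algebra, and let $r_\rho,s_\rho$ be its multiplicities in $\real^T,\real^S$. If $\Pi_\rho$ is the isotypic projection, put $\Delta_\rho(X)=\det(\Pi_\rho X+I-\Pi_\rho)^{1/k_\rho}$ for invariant $X\succ0$. The Gaussian integral in $y$ gives the factors $\Delta_\rho(x)^{d_\rho s_\rho/2}\Delta_\rho(\bar D_{SS})^{-d_\rho r_\rho/2}$ and replaces $\bar D_{TT}$ by the Schur complement $\bar D_{T|S}$. By the gamma integral on Hermitian cones \cite[Section VII.1]{FK94}, the integral \eqref{eq:J} equals, up to a factor independent of $(\delta,D)$,
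\[
\prod_\rho\frac{\prod_{j=0}^{r_\rho-1}\Gam(a_\rho-jd_\rho/2)}
{(mk_\rho/2)^{r_\rho a_\rho}\,\Delta_\rho(\bar D_{T|S})^{a_\rho}\,\Delta_\rho(\bar D_{SS})^{d_\rho r_\rho/2}},
\qquad a_\rho=mk_\rho\alpha+1+\frac{d_\rho(r_\rho+s_\rho-1)}2.
\]
Here $\Gam$ is Euler's function. This expression depends on $\Gamma$ only through $\Gamma|_{B_1}$, and the omitted factor cancels in $M$. The characters of a finite group are computable in time polynomial in its order \cite{BR90}, and they give all the constants and projections above. Repeating the argument with $O_2,\dots,O_\ell$ proves the lemma.
\end{proof}

Call $(\sigma_t)\in\prod_tA_t$ \emph{compatible} if $\sigma_t$ and $\sigma_{t^+}$ agree on $R_t$ for all non-roots $t$. Such a tuple defines a permutation $\sigma$ by $\sigma|_{O_t}=\sigma_t|_{O_t}$, and descending induction gives $\sigma|_{B_t}=\sigma_t$. Every edge lies in some $B_t$, so $\sigma\in A$. Hence $A$ is the group of all compatible tuples.

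To sum over models we must count each of them only once. Let $\mathcal E_t$ consist of the vertices of $O_t$ and the edges of $\G^t$ meeting $O_t$. These sets are $A$-invariant and partition $\mathcal V\cup\mathcal E$. For $\Gamma_t\le A_t$, let $\overline{\Gamma_t}$ be the group of elements of $A_t$ preserving every $\Gamma_t$-orbit on $\mathcal E_t$.

\begin{Lemma}\label{lem:bij}
The models are in bijection with the families of subgroups $\Gamma_t,\Lambda_t\le A_t$ satisfying
\begin{align}
\Gamma_t|_{R_t}&=\Gamma_{t^+}|_{R_t}\quad\text{if $t$ is not a root},\label{eq:c1}\\
\Lambda_t&=\{\sigma\in\overline{\Gamma_t}\,;\ \sigma|_{R_u}\in\Lambda_u|_{R_u}\text{ for all children $u$ of $t$}\},\label{eq:c2}\\
\Gamma_t&=\{\sigma\in\Lambda_t\,;\ \sigma|_{R_t}\in\Gamma_t|_{R_t}\}.\label{eq:c3}
\end{align}
The model corresponding to such a family has $M=\prod_tM_t(\Gamma_t)$.
\end{Lemma}

\begin{proof}
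The restrictions of any subgroup of $A$ satisfy \eqref{eq:c1}. Conversely, given \eqref{eq:c1}, let $\Gamma$ be the group of compatible tuples in $\prod_t\Gamma_t$. Extending along the edges of the forest shows that $\Gamma|_{B_t}=\Gamma_t$. The largest group $\Gamma^*$ with the same model as $\Gamma$ is the group of compatible tuples in $\prod_t\overline{\Gamma_t}$.

The recursion \eqref{eq:c2} defines $\Lambda_t$ as the set of elements of $\overline{\Gamma_t}$ that extend compatibly, within the groups $\overline{\Gamma_u}$, to all descendants $u$ of $t$. In a compatible tuple, the part indexed by $t$ and its descendants may be replaced by any compatible part with the same restriction to $R_t$. Therefore
\[
\Gamma^*|_{B_t}=\{\sigma\in\Lambda_t\,;\ \sigma|_{R_t}\in\Gamma^*|_{R_t}\}.
\]
By induction from the roots, where $R_t=\emptyset$, condition \eqref{eq:c3} holds for all $t$ exactly when $\Gamma_t=\Gamma^*|_{B_t}$ for all $t$. Each model has exactly one largest group, so it arises from exactly one family. The formula for $M$ is Lemma~\ref{lem:local}.
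\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
A subgroup of $A_t$ is generated by at most $w$ elements, so the at most $2^{w^2}$ subgroups can be listed. Working from the leaves, we attach to each $t$ a table of weights indexed by pairs of subgroups.

Initially the pair $(\Gamma_t,\overline{\Gamma_t})$ has weight $M_t(\Gamma_t)$, and other pairs have weight zero. The children $u$ of $t$ are absorbed one at a time. For each two entries $(\Gamma_t,\Lambda)$ and $(\Gamma_u,\Lambda_u)$ with $\Gamma_t|_{R_u}=\Gamma_u|_{R_u}$, add the product of their weights to the entry
\[
\bigl(\Gamma_t,\ \{\sigma\in\Lambda\,;\ \sigma|_{R_u}\in\Lambda_u|_{R_u}\}\bigr)
\]
of a new table. After the last child, delete the entries violating \eqref{eq:c3}.

By Lemma~\ref{lem:bij}, the product over the roots of the total weights is the sum of $M$ over all models. Replacing sums by maxima and tracing back gives (ii). Tracing back with probabilities proportional to the summands gives (iii). There are $2^{O(w^2)}p$ additions and multiplications, all of non-negative numbers, so polynomially many floating-point digits give the stated accuracy.
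\end{proof}

\section{The marginal likelihood near the identity}\label{sec:laplace}
Multiplying $D$ and $U$ by the same scalar multiplies all values of $M$ by the same factor. We may therefore assume that $D=2\alpha I_p$, where $\alpha=(\delta-2)/2$. Put $\nu=n+2\alpha$. For a subspace $\Zsp\subset\Sym(m,\real)$ containing $I_m$, define
\[
g(\Zsp):=\log\bigl\{(4\pi)^{-\dim\Zsp/2}e^{\alpha m}I_\Zsp(\delta,2\alpha I_m)\bigr\},\qquad
\pen(\Zsp):=\dim\Zsp+\frac{2g(\Zsp)}{\log\nu}.
\]
We need a version of Schwarz's approximation \cite{Sc78} that is uniform in the dimension.

\begin{Lemma}\label{lem:laplace}
Suppose that $D+U=\nu I_p+\sqrt\nu X$, with $p\le\nu^{1/10}$ and $\|X\|\le\nu^{1/10}$. Then
\[
\log M(\Zsp)=c_0-\tfrac14\dist(X,\Zsp)^2-\tfrac12\pen(\Zsp)\log\nu+o(1)\qquad(\nu\to\infty),
\]
uniformly in $p$, $X$ and $\Zsp\ni I_p$, where $c_0$ does not depend on $\Zsp$.
\end{Lemma}

\begin{proof}
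Let $N=\dim\Zsp\le p^2$. The substitution $K=I_p+V/\sqrt\nu$ gives
\[
I_\Zsp(\delta+n,D+U)=\nu^{-N/2}e^{-(\nu p+\sqrt\nu\tr X)/2}\int_\Zsp e^{f(V)}dV,
\]
where $f(V)=\frac\nu2\{\log\det(I_p+V/\sqrt\nu)-\tr V/\sqrt\nu\}-\frac12\tr VX$ on the cone and $f=-\infty$ outside it. The function $f$ is concave and $f(0)=0$. On the ball of radius $R=\nu^{1/8}$ it differs from $f_0(V)=-\frac14\|V\|^2-\frac12\tr VX$ by $O(\nu^{-1/8})$.

For large $\nu$, both $f$ and $f_0$ are at most $-R^2/5$ on the boundary of the ball. By concavity they are at most $-R\|V\|/5$ outside it. The exterior therefore contributes at most $e^{-R^2/10}(20p/R)^N=o(1)$ to either integral. It remains to note that
\[
\int_\Zsp e^{f_0(V)}dV=(4\pi)^{N/2}\exp\bigl\{\tfrac14\|X\|^2-\tfrac14\dist(X,\Zsp)^2\bigr\}\ge1.\qedhere
\]
\end{proof}

The \emph{comparability graph} of a rooted forest joins each vertex to all its ancestors. We say that a vertex with $q$ ancestors \emph{owns} $q+1$ matrix entries: its diagonal entry and those joining it to its ancestors. From now on $\eta=10^{-3}$, $p\ge2$ and $n\ge p^C$, where $C$ is sufficiently large in terms of $\delta$.

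\begin{Lemma}\label{lem:pen}
{\rm(i)} The function $\pen$ is invariant under orthogonal conjugation and additive over block-diagonal sums. For $I_m\in\Zsp\subset\Sym(m,\real)$ with $m\le p$, one has $|\pen(\Zsp)-\dim\Zsp|\le\eta m^2$.

{\rm(ii)} There is a function $h$ with
\[
|h(m,0)-1|\le\eta,\qquad|h(m,q+1)-h(m,q)-1|\le\eta\qquad(m,q\le p)
\]
such that the following holds. If $\G'$ is the comparability graph of a rooted forest on at most $p$ vertices and $\Gamma$ preserves the forest, then $\pen(\Zsp_{\G'}^\Gamma)=\sum h(m,q)$. The sum is over the vertex orbits, $m$ is the size of the orbit and $q$ is the number of ancestors of its vertices.
\end{Lemma}

\begin{proof}
(i) The first two claims are immediate. The function $\exp\{\alpha(\log\det K-\tr K+m)\}$ is bounded below by a positive constant for $\|K-I_m\|\le1/2$. It is bounded above by $2^{\alpha m}e^{-\alpha\|K\|/2}$ on the whole cone. Hence $g(\Zsp)=O(m^2\log p)$.

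(ii) Eliminate orbits of leaves one at a time, as in the proof of Lemma~\ref{lem:local}. An orbit contributes to the normalizing constant the factor
\[
\int_0^\infty\!\!\int_{\real^q}x^{m\alpha}e^{-m\alpha(x+|y|^2/x)}\sqrt m\,(2m)^{q/2}\,dy\,dx
=\sqrt m\Bigl(\frac{2\pi}\alpha\Bigr)^{q/2}\frac{\Gam(m\alpha+q/2+1)}{(m\alpha)^{m\alpha+q/2+1}}.
\]
Let $g(m,q)$ be the logarithm of $(4\pi)^{-(q+1)/2}e^{m\alpha}$ times this factor. By Stirling's formula, $g(m,0)=O(1)$ and $g(m,q+1)-g(m,q)=O(\log p)$. Take $h(m,q)=q+1+2g(m,q)/\log\nu$.
\end{proof}

The next lemma allows us to confine the search to a prescribed part of $\Aut(\G)$.

\begin{Lemma}\label{lem:design}
Let $\lambda\colon\mathcal V\to\{1,\dots,p\}$ be a labeling. Let $Y\in\Zsp_\G$ have $\|Y\|\le p^3$ and entries computable to any precision in polynomial time. Put
\[
F(\Zsp):=\dist(Y,\Zsp)^2+\pen(\Zsp).
\]
One can construct data, within the time bounds of Theorem~\ref{thm:hard}, such that every model with $M\ge n^{-1/400}\max M$ comes from a label-preserving group and minimizes $F$ among such models up to an additive error $1/100$. The same holds within any subfamily of models containing $\Zsp_\G$.
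\end{Lemma}

\begin{proof}
Put $Y'=Y+5p^3\diag(\lambda)$, $X=\sqrt{2\log\nu}\,Y'$ and $U=nI_p+\sqrt\nu X$. For large $C$, the matrix $U$ is positive definite and Lemma~\ref{lem:laplace} gives
\[
\log M(\Zsp)=c_0-\tfrac12\{\dist(Y',\Zsp)^2+\pen(\Zsp)\}\log\nu+o(1).
\]
If the group preserves the labels, the expression in braces is $F(\Zsp)$. Otherwise two diagonal entries with different labels are tied in $\Zsp$, so $\dist(Y',\Zsp)\ge2p^3$. The expression then exceeds $F(\Zsp_\G)+1$ by Lemma~\ref{lem:pen}(i). This proves the claim for $U$.

To obtain rational observations, take the columns of the square root of $dU/(2\alpha)$, which undoes the normalization of $D$. Round them to accuracy $\nu^{-2}$ and append zero vectors. This changes $\dist(X,\Zsp)^2$ by $o(1)$.
\end{proof}

We call a model \emph{almost optimal} if it satisfies the conclusion of Lemma~\ref{lem:design}. The sample covariance matrices just constructed are close to a multiple of the identity, so hardness will not be due to bad conditioning.

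\section{Hard data sets for a homogeneous graph}\label{sec:hard}
We use two NP-complete problems. One is to decide whether a simple graph has a cut of at least a given size \cite{GJS76}. The other is the following analogue, for the hexagonal lattice, of a known result on square grids \cite{vB17}. The lattice has edges of length $1$. Non-adjacent points are at distance at least $\sqrt3$, with equality when they have a common neighbor.

\begin{Lemma}\label{lem:hex}
It is NP-complete to decide whether an induced subgraph $\Hc$ of the hexagonal lattice can be partitioned into three-vertex paths. This holds even if $\Hc$ has polynomially bounded coordinates and no cycle of length less than $20$.
\end{Lemma}

\begin{proof}
Exact cover by triples is NP-complete when the incidence graph is planar and each element lies in at most three triples \cite{DF86}. In the incidence graph, replace each triple $\{e_1,e_2,e_3\}$ by a path $a_1a_2a_3$ and vertices $b_i,c_i$, where $b_i$ is joined to $a_i$, $e_i$ and the pendant vertex $c_i$. In a partition into three-vertex paths, $c_i$ and $b_i$ go with either $a_i$ or $e_i$. If some $a_i$ is left over, then $\{a_1,a_2,a_3\}$ is a part. So each triple covers all of its elements or none, and partitions correspond to exact covers. The new graph is planar with degrees at most three.

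Replacing an edge $uv$ by a path $uxyzv$ does not change the answer. An unused edge corresponds to the part $\{x,y,z\}$, and a part $\{u,v,v'\}$ with middle vertex $v$ corresponds to the parts $\{u,x,y\}$, $\{z,v,v'\}$. It thus suffices to embed a subdivision in which every edge becomes a long path of length $1$ modulo $3$.

View the hexagonal lattice as the brick wall on $\mathbb Z^2$, which has all horizontal edges and the edges from $(i,j)$ to $(i,j+1)$ with $i+j$ even. Take an orthogonal grid drawing of polynomial size \cite{TT89}, add bends so that each edge has a horizontal segment, and magnify it by a large even constant. Replace each vertical segment by the zigzag in two adjacent columns, moving a vertex or a bend by one step where two paths would overlap. The result is an induced subdivision. Replacing the two bottom sides of a brick by its other four sides lengthens a horizontal segment by $2$. At most two such detours, far apart, correct the length of each path modulo $3$.
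\end{proof}

We recall the structure of a homogeneous graph \cite{LM07}. Two vertices are \emph{twins} if their closed neighborhoods coincide. Ordered by inclusion of these neighborhoods, the twin classes form a rooted forest, the Hasse forest, and two vertices are adjacent exactly when their classes are comparable. Maximal cliques correspond to paths from a root to a leaf. The \emph{branch} of a class is its union with all its descendants. Isomorphic sibling branches can be interchanged by an automorphism, where roots count as siblings. Ordering each twin class linearly presents $\G$ as the comparability graph of a rooted forest on $\mathcal V$.

Let $T_1,\dots,T_z$ be the classes of a maximal clique $Q$ attaining $w$, starting from the root. Let $N_i$ be the number of images of $T_i$ under $A$, and put $N_0=1$. Then $T_i$ is one of $b_i:=N_i/N_{i-1}$ siblings with isomorphic branches.

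\begin{Lemma}\label{lem:tri}
If $k\ge2$ and $w\ge k^{13}$, then one of the following holds:
\begin{itemize}
\item[\rm(i)] $Q$ contains $k$ disjoint pairs of twins;
\item[\rm(ii)] $b_j\ge k$ for some $j$;
\item[\rm(iii)] for some $j$ one has $k\le N_{j-1}<k^2$ and $b_j\ge2$, and the branch of $T_j$ has at least $k^3$ vertices.
\end{itemize}
\end{Lemma}

\begin{proof}
Suppose that (i) and (ii) fail. The non-singleton classes in $Q$ then contain at most $3k$ vertices. An element of $A|_{AQ}$ preserving each of the $N_z$ images of $Q$ only permutes twins. Hence $2^w\le N_z!\,((3k)!)^{N_z}$, so $w\le N_z^2+9k^2N_z$. This forces $N_z\ge k^6$.

Let $i$ be the first index with $N_i\ge k$, and let $j$ be the first index after $i$ with $b_j\ge2$. Then $N_{j-1}=N_i<k^2$ and $N_j<k^3$. The branch of $T_j$ contains $N_z/N_j>k^3$ images of $T_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
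Convert $\Phi$ into an equivalent instance of each of the two problems. Choose $k$, polynomial in the length of $\Phi$, such that the lattice instance has at most $k$ points, all of norm at most $k$, and the cut instance has $s$ vertices with $17s^2\le k$. If $c\le1/400$ is small enough, then $w\ge k^{13}$. In each case of Lemma~\ref{lem:tri} we have $k\le p$, and we specify $\lambda$ and $Y$ for Lemma~\ref{lem:design}. The bound $\|Y\|\le p^3$ will be evident. The test reads a partition or a cut from the model and checks whether it solves the instance, so assertion (i) of the theorem is automatic.

For a set $R$ of $m$ points of the lattice instance, let $e(R)$ be the number of edges inside $R$. Then
\begin{equation}\label{eq:edges}
e(R)\le m-1\quad\text{if }m<20,\qquad e(R)\le3m/2\quad\text{always}.
\end{equation}

\medskip\noindent
(i) \emph{Many twins in a clique.} Assign a pair of twins $u_i,v_i\in Q$ to each point $i$ of the lattice instance $\Hc$. Give $u_i$ and $v_i$ the same label, and let the labels be distinct otherwise. The label-preserving groups $\Gamma$ are the subgroups of the group generated by the transpositions $(u_i\ v_i)$.

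Replace the basis vectors of $u_i,v_i$ by their normalized sum and their normalized difference $\xi_i$. This orthogonal change preserves $\Zsp_\G$, because $u_i$ and $v_i$ are twins. Now $\Gamma$ acts on $\xi_i$ by a sign character $\chi_i$ and fixes the other basis vectors. Thus $\Zsp_\G^\Gamma=\Zsp_{\G'}$, where $\G'$ is obtained by deleting the edges between basis vectors with different characters. It is the comparability graph of the forest obtained by restricting the ancestor relation accordingly. Put
\[
Y=\tfrac32\sum_{\{i,j\}\text{ edge of }\Hc}(\xi_i\xi_j^\top+\xi_j\xi_i^\top).
\]
The characters partition the points of $\Hc$ into blocks, and $\dist(Y,\Zsp_\G^\Gamma)^2$ is $9/2$ times the number of edges of $\Hc$ between blocks.

Suppose that a block has the trivial character. Adjoining the product of its transpositions keeps the partition and deletes at least one more edge of $\G'$. By Lemma~\ref{lem:pen}(ii) this lowers $F$ by at least $1-\eta$. So all $\chi_i$ are non-trivial in an almost optimal model. Every partition occurs with non-trivial characters, and then $\G'$ consists of a fixed graph and one clique for each block. Hence
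\begin{equation}\label{eq:blocks}
F=\mathrm{const}+\sum_{\text{blocks }R}|R|\,\phi(R),
\end{equation}
where, for $|R|=m$,
\[
\phi(R)=(1+\epsilon_m)\frac{m+1}2-\frac{9e(R)}{2m},\qquad|\epsilon_m|\le\eta,
\]
and $\epsilon_m$ depends only on $m$.

The function $\phi$ has the same value on all three-vertex paths, and this value is at most $-1+2\eta$. By \eqref{eq:edges}, it is at least $-7/8-10\eta$ on all other sets with $m<20$, and it is positive for $m\ge20$. If $\Hc$ has a partition into three-vertex paths, then by \eqref{eq:blocks} the blocks of every almost optimal model form such a partition.

\medskip\noindent
(ii) \emph{Many isomorphic siblings.} Assign one of the isomorphic sibling branches to each point $x_i\in\real^2$ of $\Hc$, and identify these branches by fixed isomorphisms. Give corresponding vertices the same label, and let the labels be distinct otherwise. The label-preserving automorphisms are the permutations of these branches. They preserve the forest in which twins are ordered by label.

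The entries owned by the vertices of a branch form a Euclidean space of some dimension $\beta$. We have $\beta\ge2$, since $\G$ has no isolated vertex. These spaces are mutually orthogonal and are identified with each other. A model is a partition of the branches into blocks, and it requires the components in one block to be equal.

Embed $\real^2$ isometrically in $\real^\beta$. Let $Y$ have the component $\sqrt{\beta/2}\,x_i$ in the $i$th branch and be zero elsewhere. The squared deviations of $m$ points from their mean add up to $m^{-1}\sum_{i<j}|x_i-x_j|^2$. By Lemma~\ref{lem:pen}(ii), formula \eqref{eq:blocks} holds with
\[
\frac{\phi(R)}\beta=\frac{1+\epsilon_m}m+\frac1{2m^2}\sum_{\{i,j\}\subset R}|x_i-x_j|^2
\ \ge\ \frac34+\frac1{4m}-\frac{e(R)}{m^2}+\frac{\epsilon_m}m,
\]
where again $|\epsilon_m|\le\eta$ and $\epsilon_m$ depends only on $m$.

For every three-vertex path, equality holds and the value is $11/18+\epsilon_3/3$. By \eqref{eq:edges}, every other set gives at least $5/8-\eta$. Since $\beta(5/8-11/18-2\eta)>1/50$, we conclude as in case (i).

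\medskip\noindent
(iii) \emph{Many large branches.} Regard $\mathcal V$ as the branch of an empty class $T_0$ above all roots. For $1\le i<j$, mark the $b_i$ isomorphic sibling branches that include the branch of $T_i$. For $i=j$, mark the branch of $T_j$ and one isomorphic sibling branch. Identify the marked branches of each level by fixed isomorphisms. Let $P_{i-1}$ be the branch of $T_{i-1}$ with the marked branches of level $i$ removed, and let $P_j$ be the branch of $T_j$.

Let $\mathcal T$ be the rooted tree with successive branching numbers $b_1,\dots,b_{j-1},2$. Then $\mathcal V$ is a disjoint union of copies of $P_i$, one for each node of level $i$ of $\mathcal T$. Label each vertex by the vertex of which it is a copy. The label-preserving automorphisms of $\G$ are exactly those induced by $\Aut(\mathcal T)$.

As in case (ii), each node of level $i$ carries a space of owned entries, of dimension $\beta_i$, and a model requires equal components along the orbits on $\mathcal T$. By Lemma~\ref{lem:pen}(ii), an orbit of level $i$ contributes $(1+\epsilon)\beta_i$ to $\pen$, where $|\epsilon|\le\eta$ and $\epsilon$ depends only on $i$ and the size of the orbit. The levels other than $j$ thus contribute least when the group is transitive on each of them. Call this least contribution $F_0$.

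The leaves of $\mathcal T$ form $r=N_{j-1}$ sibling pairs. We have $17s^2\le r<k^2$ and $\beta:=\beta_j\ge k^3$. Orient the edges of the cut instance, and let $y_1,\dots,y_s\in\real^\beta$ be the signed incidence vectors of its vertices. Let $y_{s+1}=\dots=y_r$ be a unit vector orthogonal to them. Put $\theta^2=\beta/(16s^2)$. Let $Y$ have the components $\theta y_a$ and $-\theta y_a$ at the $a$th pair of leaves, and be zero elsewhere.

Call a model \emph{balanced} if it has two orbits of leaves, each containing one leaf of every pair. Such a model is described by signs $\tau_1,\dots,\tau_r$, up to a global change of sign, and all choices of signs occur. Balanced models have a common value of $\pen$, at most $F_0+2(1+\eta)\beta$, and
\begin{equation}\label{eq:cut}
\dist(Y,\Zsp)^2=2\theta^2\sum_{a=1}^r|y_a|^2-\frac{2\theta^2}r\Bigl\{\Bigl(\sum_{a>s}\tau_a\Bigr)^2+4\cut(\tau_1,\dots,\tau_s)\Bigr\}.
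\end{equation}
If $\tau_{s+1}=\dots=\tau_r$, this is at most $2\theta^2s^2=\beta/8$, and so $F\le F_0+2.2\beta$.

A model with at least three orbits of leaves has $F\ge F_0+3(1-\eta)\beta$. In an unbalanced model with at most two orbits of leaves, each of them is a union of sibling pairs. Then $Y$ is orthogonal to the model, and
\[
F\ge F_0+(1-\eta)\beta+2\theta^2(r-s)\ge F_0+(3-\eta)\beta.
\]
Almost optimal models are therefore balanced. By \eqref{eq:cut}, each additional cut edge lowers $F$ by $8\theta^2/r=\beta/(2rs^2)>1$. Hence the signs of an almost optimal model give a maximum cut.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:dich} and~\ref{cor:np}]
Apply Theorem~\ref{thm:hard} with $n$ polynomial in $p$ and $n^c\ge2$. The resulting instance of the selection problem has length polynomial in $p$. Taking $\G=\G_k$, with $k$ polynomial in the length of $\Phi$, proves Corollary~\ref{cor:np}(i).

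Sufficiency in Corollary~\ref{cor:dich} is Theorem~\ref{thm:alg}. Conversely, suppose that selection on $\mathcal C$ takes quasi-polynomial time. Each $\G\in\mathcal C$ then yields a circuit of size $2^{O((\log p)^a)}$, for a fixed $a$, which decides all formulas of length at most $cw^c$. For large $w$ the assumption gives $w^{c\kappa}=O((\log p)^a)$.

For Corollary~\ref{cor:np}(ii), choose $n\ge p^C$ of polynomial bit length with $n^c\ge10\cdot2^{p^a}$. The models with $M<n^{-c}\max M$ have total posterior mass at most $1/10$. If $\Phi$ is satisfiable, the output of the sampler passes the test with probability at least $2/5$. Otherwise it never does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyc}]
Given a cut instance with $s$ vertices, let $p=3s+20s^2$. Assign a triple of variables with a common label to each vertex, and let the labels be distinct otherwise. Each triple carries the plane of vectors with sum zero, and we identify these planes with $\real^2$. For each edge $\{i,j\}$, let the blocks of $Y$ between the $i$th and $j$th planes be $\diag(1,-1)$, and let $Y$ vanish elsewhere. Then $\|Y\|^2\le2s^2$. We apply Lemma~\ref{lem:design} to the cyclic models.

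For a label-preserving permutation $\sigma$, the model is conjugate to $\Sym(m,\real)\oplus\Zsp'$. Here $m$ is the dimension of the fixed space of $\sigma$, and $\Zsp'$ consists of matrices of order at most $2s$. We have $m\ge20s^2+s$, with equality exactly when $\sigma$ is a $3$-cycle on every triple. By Lemma~\ref{lem:pen}, increasing $m$ costs at least $20(1-\eta)s^2$, whereas $\pen(\Zsp')+\dist(Y,\Zsp)^2$ varies by less than $7s^2$. So in an almost optimal model, $\sigma$ rotates the $i$th plane by $2\pi\tau_i/3$, with $\tau_i=\pm1$.

All such models are conjugate and have the same value of $\pen$. The block of an edge $\{i,j\}$ is invariant if $\tau_i\ne\tau_j$, and it averages to zero otherwise. Hence $F=\mathrm{const}-4\cut(\tau)$, and an almost optimal model gives a maximum cut.
\end{proof}

\section{Toy example}\label{sec:toy}
The butterfly graph of \cite{GIK22} consists of two disjoint edges, its wings, joined to a central vertex. Its automorphism group is dihedral of order $8$, it has seven models, and $w=3$. We enlarge it in two ways.

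\medskip\noindent
(i) Join $k$ wings to one central vertex. This windmill has no clique with more than three vertices, but $w=\log_2(2^kk!)$. Selection on windmills is NP-hard by Corollary~\ref{cor:np}.

\medskip\noindent
(ii) Take a clique $S_1\cup\dots\cup S_k$, where $S_1=\{u,v\}$ and the other $S_i$ are single vertices. For each $i$, join two new wings to $S_1\cup\dots\cup S_i$. This graph is homogeneous, with $p=5k+1$ and $|\Aut(\G)|=2\cdot8^k$, but $w=4$.

If $\Gamma$ fixes $u$, each pair of wings carries one of the seven butterfly colorings. If $\Gamma$ moves $u$, the edges from an orbit of wing vertices to $\{u,v\}$ may have one color or two. In the order (i)--(vii) used in \cite{GIK22}, the seven colorings then split into $1,2,2,2,2,4,4$ variants, which makes $17$. There are thus $7^k+17^k$ models, and Lemma~\ref{lem:local} gives
\[
\sum_\Zsp M(\Zsp)=M^{(0)}\prod_{i=1}^k\sum_{j=1}^{7}M^{(0)}_{ij}+M^{(1)}\prod_{i=1}^k\sum_{j=1}^{17}M^{(1)}_{ij}.
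\]
Here the superscript indicates whether $u$ is moved. The factors $M^{(0)},M^{(1)}$ belong to the central clique, and $M^{(0)}_{ij},M^{(1)}_{ij}$ belong to the $j$th coloring of the $i$th pair of wings. The whole posterior distribution is obtained from these $24k+2$ numbers.

\end{document}
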